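# Limits to the improvement of estimators of truncated circular and spherical parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under cosine loss, Kanika and Kumar [*Bernoulli* **22** (2016) 2521–2547] improved estimators of a circular parameter restricted to an arc of length at most $\pi$. We study how far improvement extends beyond the semicircle. For von Mises samples of any size with unknown concentration $\kappa>0$, it does not extend at all: the sample mean direction is admissible on every longer arc. In contrast, an estimator with a known symmetric, unimodal and nonuniform error density is inadmissible on every arc shorter than $4\pi/3$, and this constant is best possible. For $n$ cardioid observations with known concentration, the Pitman estimator is admissible exactly on arcs of length at least $2\pi(n+1)/(n+2)$. Finally, for von Mises samples with $n$ and $\kappa$ fixed and known, the exclusion of an arc of length $2\pi/N$ allows an estimator dominating the sample mean direction to gain at most $N^{O(1)}\{\mathrm e n\kappa/(2N)\}^{2N}$ at any point, and this order is attained as $N\to\infty$. Each result is the case $p=2$ of a theorem on the unit sphere of $\mathbb R^p$.

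## 1. Introduction

Knowing that a parameter lies in a given set usually allows a standard estimator to be improved; see [12, 17] for surveys. For a closed convex subset of $\mathbb R^p$ and squared error loss, it is enough to project the estimator on the set. For directional data, even an interval constraint may fail to be convex. A seasonal peak known to fall within eight consecutive months, for example, lies on an arc of length $4\pi/3$.

Let $\mathbb S$ be the unit sphere of $\mathbb R^p$, $p\ge2$, with uniform probability measure $\sigma$. A direction $\nu$ is known to lie in a nonempty closed set $\Omega\subset\mathbb S$. It is estimated by an $\mathbb S$-valued statistic $\delta$ under the loss $1-\langle\delta,\nu\rangle$, which is the cosine loss when $p=2$. Estimates may fall outside $\Omega$. The *gain* of $\delta$ over a reference estimator $\delta_0$ is the reduction in risk,
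$$
G(\nu)=\mathsf E_\nu\langle\delta-\delta_0,\nu\rangle .
$$
A randomized estimator has the same risk as its conditional mean given the data, which lies in the unit ball. Our admissibility statements and upper bounds on $G$ hold against all ball-valued rules, and our improved estimators are nonrandomized.

Building on the Euclidean theory of Moors [13], Kanika and Kumar [10] proved that projection on an arc of length $b\le2\pi/3$ improves any estimator which leaves the arc with positive probability. For symmetric unimodal estimators they reached $b\le\pi$. When $b>\pi$, the convex closure of the arc is the whole circle, and projection on it changes nothing. They also proposed the study of higher-dimensional spheres. Without restrictions, the sample mean direction is best equivariant and admissible in the Langevin (von Mises–Fisher) model; see SenGupta and Maitra [15] and also [11]. We know of no earlier admissibility criterion for the arcs between the semicircle and the full circle.

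For an arc of length $b\in(0,2\pi)$, our criteria are as follows.

| Model | Estimator | Conclusion |
|---|---|---|
| von Mises sample, unknown $\kappa>0$ | sample mean direction | admissible iff $b>\pi$ |
| known symmetric, unimodal, nonuniform error density | any estimator having this error density | inadmissible if $b<4\pi/3$; the constant is sharp |
| $n$ cardioid observations, known concentration | Pitman estimator | admissible iff $b\ge2\pi(n+1)/(n+2)$ |
| von Mises sample, known $\kappa$ | sample mean direction | inadmissible for every $b$ |

In the last case we prove a lower bound on the risk of every estimator, together with a matching construction. For fixed $n$ and $\kappa$, the possible gain vanishes superexponentially as $b\to2\pi$. By comparison, bounding a normal mean by $m$ lowers the minimax risk by an amount of order $m^{-2}$ as $m\to\infty$ (Bickel [4]).

Several of our tools come from other work. Basu, Nguyen and Sun [3] proved admissibility under linear loss, for an unrestricted Gaussian mean, by examining the gradient and Hessian of a risk difference at the origin. Theorem 3.1(i) adapts their argument. The new content of Theorem 3.1 is the exact class of restrictions under which admissibility survives. Spherical designs are due to Delsarte, Goethals and Seidel [5], and the relation between their holes and the zeros of Jacobi polynomials to Fazekas and Levenshtein [6]. Designs have also served as substitutes for the uniform distribution in quantum state estimation [8].

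Section 2 collects preliminary facts. Section 3 gives the admissibility criteria and applies them to the usual circular distributions. Section 4 determines the size of the possible gain. The longer proofs are in the Appendix.

## 2. Definitions and preliminary results

Densities on $\mathbb S$ are taken with respect to $\sigma$. Let $\sigma_1$ be the law of one coordinate under $\sigma$; its Lebesgue density is proportional to $(1-y^2)^{(p-3)/2}$. The letters $c,C$ denote positive constants that may change from line to line, and $(a)_k=a(a+1)\cdots(a+k-1)$.

For a sample $X_1,\dots,X_n$, write $\sum X_i=RU$, where $R$ is the resultant length and $U\in\mathbb S$ is the sample mean direction. Under $\mathsf P_0=\sigma^{\otimes n}$, we have $R>0$ almost surely, and $U$ is uniform and independent of $R$. The Langevin density is proportional to $\mathrm e^{\kappa\langle x,\nu\rangle}$. A Langevin sample therefore has $\mathsf P_0$-density
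$$
Z^{-1}\mathrm e^{\kappa R\langle U,\nu\rangle},\qquad 1\le Z\le \mathrm e^{n\kappa},\tag{2.1}
$$
where $Z$ does not depend on $\nu$.

### 2.1. Designs

**Definition 2.1.** A probability measure $\Pi$ on $\mathbb S$ is a *$t$-design* if $\int q\,d\Pi=\int q\,d\sigma$ for every polynomial $q$ of degree at most $t$. It is *isotropic* if $\int\nu\nu^T d\Pi=I/p$. We write $\tau(\Omega)$ for the supremum of those $t$ for which $\Omega$ carries a $t$-design.

By weak compactness and the Weierstrass theorem, $\tau(\Omega)=\infty$ only if $\Omega=\mathbb S$.

**Lemma 2.1.** *If a linear subspace $V$ of $C(\Omega)$ contains no strictly positive function, then some probability measure on $\Omega$ annihilates $V$.*

This follows by separating $V$ from the open cone of strictly positive functions. The next lemma is classical (cf. [6]); a proof is included for completeness.

**Lemma 2.2.** (i) *For $p=2$ and $t\ge1$, an arc of length $b$ carries a $t$-design iff $b\ge2\pi t/(t+1)$.*

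(ii) *For $p\ge2$, a closed cap carries a $2$-design iff its angular radius is at least $\arccos(-1/p)$.*

### 2.2. Spherical harmonics

We use standard facts from [1]. Let $\nabla$ be the gradient on $\mathbb S$, and let $P_k$ be the $k$th orthogonal polynomial of $\sigma_1$, normalized by $P_k(1)=1$. For a polynomial $q$ of degree at most $d$, the addition formula and Bernstein's inequality on great circles give
$$
\sup_{\mathbb S} q^2\le C(d+1)^{p-1}\int q^2d\sigma,\qquad \sup_{\mathbb S}\|\nabla q\|\le d\sup_{\mathbb S}|q|.\tag{2.2}
$$
For $g\in L^1(\sigma_1)$ and $k\ge1$, put
$$
\lambda_k(g)=\int(1-y^2)P_k'(y)\,g(y)\,d\sigma_1(y).
$$
In particular, $\lambda_1(g)=\int(1-y^2)g\,d\sigma_1$ and $\lambda_2(g)=\frac{2p}{p-1}\int y(1-y^2)g\,d\sigma_1$.

**Lemma 2.3.** *For a spherical harmonic $H$ of degree $k\ge1$,*
$$
\int\langle\nabla H(x),\nu\rangle\,g(\langle x,\nu\rangle)\,d\sigma(x)=\lambda_k(g)H(\nu).\tag{2.3}
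$$
*If $g$ is smooth on $[-1,1]$ and $Y_k$ has Lebesgue density proportional to $(1-y^2)^{k+(p-3)/2}$, then*
$$
\lambda_k(g)=\frac{k(k+p-2)}{2^k(p/2)_k}\,\mathsf E\,g^{(k-1)}(Y_k).\tag{2.4}
$$

### 2.3. Tangential perturbations

For $u\in\mathbb S$ and $v\perp u$, write
$$
\frac{u+v}{\|u+v\|}=u+v+\Psi(u,v),\qquad \Psi(u,v)=\{(1+\|v\|^2)^{-1/2}-1\}(u+v).
$$
Then $\|\Psi(u,v)\|=\|u+v\|-1\le\|v\|^2/2$. Given a statistic $w\perp\delta_0$, define
$$
\delta_\varepsilon=\frac{\delta_0+\varepsilon w}{\|\delta_0+\varepsilon w\|}.\tag{2.5}
$$
Its gain is $\varepsilon\mathsf E_\nu\langle w,\nu\rangle+\mathsf E_\nu\langle\Psi(\delta_0,\varepsilon w),\nu\rangle$, which yields the following lemma.

**Lemma 2.4.** *If $w\perp\delta_0$, $\|w\|\le B$ and $\mathsf E_\nu\langle w,\nu\rangle\ge\gamma>0$ on $\Omega$, then (2.5) with $\varepsilon=\gamma/B^2$ has gain at least $\gamma^2/(2B^2)$ on $\Omega$.*

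## 3. Admissibility in nonconvex parameter spaces

First let $X_1,\dots,X_n$ be a sample from $g_\kappa(\langle x,\nu\rangle)$, where both $\nu\in\Omega$ and $\kappa\in(0,\kappa_*)$ are unknown, with $0<\kappa_*\le\infty$. Risks are compared at all pairs $(\nu,\kappa)$. We assume:

**(A1)** For some $\alpha>0$, $g_\kappa(y)=1+\alpha\kappa y+o(\kappa)$ uniformly in $y$ as $\kappa\to0$.

**Theorem 3.1.** (i) *Assume (A1). If $\Omega$ lies in no closed hemisphere and carries an isotropic measure, then $U$ is admissible for every $n\ge1$.*

(ii) *In the Langevin model, $U$ is inadmissible if $\Omega$ lies in a closed hemisphere. If $n\ge2$, it is also inadmissible when $\Omega$ carries no isotropic measure.*

Thus the conditions in (i) are necessary and sufficient for Langevin samples of size $n\ge2$. Since the uniform distribution on a hemisphere is isotropic, we obtain the following for caps.

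**Corollary 3.1.** *In the Langevin model with unknown $\kappa\in(0,\kappa_*)$, for all $n\ge1$ and $p\ge2$, the sample mean direction is admissible on a closed cap iff the cap is strictly larger than a hemisphere.*

More can be achieved when the error distribution is known. In an arbitrary experiment, suppose that an estimator $\delta_0$ satisfies:

**(A2)** The density of $\delta_0$ is $g(\langle x,\nu\rangle)$, where $g$ is known, does not depend on $\nu$, and has $\lambda_2(g)\ne0$.

Pairing $y$ with $-y$ shows that $\lambda_2(g)>0$ whenever $g$ is nondecreasing and not almost everywhere constant. Hence every known symmetric, unimodal, nonuniform error density is covered. So are its antipodal mixtures $\epsilon g(y)+(1-\epsilon)g(-y)$ with known $\epsilon\neq1/2$.

**Theorem 3.2.** (i) *Assume (A2). If $\Omega$ carries no $2$-design, then some function of $\delta_0$ has gain bounded below by a positive constant on $\Omega$. Thus $\delta_0$ is neither admissible nor minimax.*

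(ii) *If $\Omega$ carries a $2$-design, then a single observation with density $1+\kappa\langle x,\nu\rangle$, where $\kappa\in(0,1]$ is known, satisfies (A2) and is admissible.*

**Remark 3.1.** By Lemma 2.2, part (i) applies exactly to the arcs shorter than $4\pi/3$, and to the caps of radius less than $\arccos(-1/p)$. By John's theorem and its converse [9, 2], it applies to a general $\Omega$ exactly when some ellipsoid containing $\Omega$ has smaller volume than the unit ball.

Now let $X_1,\dots,X_n$ be a sample from a known density $g(\langle x,\nu\rangle)$ of the following type.

**(A3)** $g(y)=\sum_{i\ge0}a_i(1+y)^i$, with $a_i\ge0$, $\sum2^ia_i<\infty$, and degree $m=\sup\{i:a_i>0\}\in\{1,2,\dots,\infty\}$.

For a prior $\Pi$, put
$$
M_\Pi(x_1,\dots,x_n)=\int\nu\prod_{i=1}^ng(\langle x_i,\nu\rangle)\,d\Pi(\nu).
$$
The Pitman (best equivariant) estimator is $\delta_{\rm P}=M_\sigma/\|M_\sigma\|$, with $\delta_{\rm P}=X_1$ where $M_\sigma=0$. Its risk is constant.

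**Theorem 3.3.** *Under (A3), the following are equivalent:* (a) *$\delta_{\rm P}$ is admissible on $\Omega$;* (b) *$\delta_{\rm P}$ is minimax on $\Omega$;* (c) *$\tau(\Omega)\ge nm+1$.*

### 3.1. Applications of Theorems 3.1–3.3

In these examples $p=2$, and directions are identified with angles.

**Example 3.1 (Unknown concentration).** Condition (A1) holds for the von Mises, cardioid, wrapped Cauchy and wrapped normal families. With the shape parameter fixed, it also holds for the symmetric wrapped stable and Jones–Pewsey families. These are the families of [10, Example 3.1], where $U$ is improved on arcs of length $b\le\pi$. By Theorem 3.1, when the concentration is unknown, no method can extend that range in any of these families.

The isotropy condition matters for other sets. Two opposite arcs, each of length $b>0$, carry an isotropic measure iff $b\ge\pi/2$, as doubling the angles shows. For von Mises samples with $n\ge2$ and unknown $\kappa$, this is exactly when $U$ is admissible on their union.

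**Example 3.2 (An explicit improvement).** Assume (A2), and let $\Omega=[-b/2,b/2]$ with $b<4\pi/3$. Put $z=\cos(b/2)>-1/2$. On $\Omega$,
$$
(1+z)\cos\nu-\tfrac12\cos2\nu=(1-\cos\nu)(\cos\nu-z)+z+\tfrac12\ge z+\tfrac12 .
$$
In terms of the angular error $\eta=\delta_0-\nu$, we have $\lambda_1=\mathsf E\sin^2\eta$ and $\lambda_2=4\mathsf E(\sin^2\eta\cos\eta)$. Let $B=2/\lambda_1+1/|\lambda_2|$. By (2.3) and Lemma 2.4, the estimator
$$
\delta_0+\arctan\left[\frac{z+1/2}{B^2}\left\{\frac{\sin2\delta_0}{\lambda_2}-\frac{(1+z)\sin\delta_0}{\lambda_1}\right\}\right]
$$
gains at least $(z+1/2)^2/(2B^2)$ at every point of $\Omega$.

**Example 3.3 (Known concentration).** A density proportional to $(1+\kappa y)^m$, with $0<\kappa\le1$ and $m$ a positive integer, satisfies (A3). The Pitman estimator is therefore admissible on an arc iff
$$
b\ge2\pi\,\frac{nm+1}{nm+2}.
$$
The cardioid is the case $m=1$.

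The von Mises and wrapped Cauchy densities satisfy (A3) with $m=\infty$, by the exponential and geometric series. So does the wrapped normal density, which by Jacobi's product formula is proportional to $\prod_{i\ge1}\{(1-\kappa^{2i-1})^2+2\kappa^{2i-1}(1+y)\}$, $0<\kappa<1$. In these three models, $\delta_{\rm P}$ is inadmissible on every proper closed subset of the circle.

## 4. A lower bound for the risk and its sharpness

Consider a Langevin sample with known $\kappa>0$, and take $\delta_0=U=\delta_{\rm P}$. Two measures of the possible improvement are
$$
\Delta_-=\sup_\delta\inf_{\nu\in\Omega}G(\nu),\qquad
\Delta_+=\sup_{\delta:\ G\ge0\text{ on }\Omega}\ \sup_{\nu\in\Omega}G(\nu).
$$
Here $\Delta_-$ is the amount by which the restriction lowers the minimax risk. The quantity $\Delta_+\ge\Delta_-$ is the most that an estimator can gain at one point without losing at another.

**Proposition 4.1.** *For every $t$-design $\Pi$ with $t\ge1$ and every estimator,*
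$$
\int G\,d\Pi\le\mathcal E_t:=4p\,\mathrm e^{2n\kappa}\,\frac{(n\kappa/2)^{2t-1}}{(t!)^2}.
$$

**Proposition 4.2.** *Let $q$ be a polynomial of degree at most $d$ such that $\int q\,d\sigma=0$, $|q|\le1$ on $\mathbb S$, and $q\ge\gamma>0$ on $\Omega$. Then, with $c,C$ depending only on $n$ and $p$,*
$$
\Delta_-\ge c\,\gamma^2d^{-C}\mathrm e^{-2n\kappa}\Lambda_d^2,\qquad
\Lambda_d=\min_{1\le k\le d}\frac{(n\kappa/2)^{k-1}}{k!}.
$$

These bounds lead to the main result of this section. Let $j_p$ be the first positive zero of the Bessel function $J_{(p-3)/2}$, so that $j_2=\pi/2$.

**Theorem 4.1.** *Fix $p\ge2$, $n\ge1$ and $\kappa>0$. Let $\Omega$ be the complement of an open cap of angular radius $\rho$, and put $N=2j_p/\rho$. As $\rho\to0$, for both signs,*
$$
\log\Delta_\pm=-2N\log\frac{2N}{\mathrm e\,n\kappa}+O(\log N).
$$

For a fixed restriction and small concentration, $\tau(\Omega)$ determines the exact order of the gain.

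**Theorem 4.2.** *Fix $p\ge2$, $n\ge1$ and $\Omega$ with $1\le t=\tau(\Omega)<\infty$. Then $\Delta_-\asymp\kappa^{2t-1}$ as $\kappa\to0$. If some $t$-design has its support in the interior of $\Omega$, then also $\Delta_+\asymp\kappa^{2t-1}$.*

### 4.1. Applications to arcs

Let $t\ge1$ and $2\pi t/(t+1)<b<2\pi(t+1)/(t+2)$. Lemma 2.2 and Theorem 4.2 give $\Delta_\pm\asymp\kappa^{2t-1}$. The best gain thus has order $\kappa$ for $\pi<b<4\pi/3$, order $\kappa^3$ for $4\pi/3<b<3\pi/2$, and so on.

At $b=\pi$, by contrast, the gain of the projection at the midpoint of the arc tends to $\int\max(-y,0)\,d\sigma_1=1/\pi$ as $\kappa\to0$. Hence the large gains at small $\kappa$ reported in [10, Section 4.1.2] for convex arcs have no counterpart beyond the semicircle. This also shows that the interior condition in Theorem 4.2 cannot simply be omitted.

Proposition 4.1 is nonasymptotic. For $n\kappa=1$ and $b=7\pi/4$, it applies with $t=7$ and places the risk of $U$ within $3\times10^{-10}$ of the minimax risk.

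## 5. Concluding remarks

For the sample mean direction with unknown concentration, the range $b\le\pi$ of [10] is optimal among all methods under (A1). A known error density satisfying (A2) extends the range to $b<4\pi/3$, and in general no further. For von Mises samples with known concentration, improvement is possible on every proper arc, within the limits found in Section 4.

All these results concern the loss $1-\langle\delta,\nu\rangle$, and Theorem 3.1(i) uses arbitrarily small concentrations. We have not determined whether isotropy is necessary in Theorem 3.1 when $n=1$. Nor do we know whether, for $n\ge2$, the Pitman estimator of every symmetric, unimodal, nonuniform density is inadmissible on arcs shorter than $2\pi(n+1)/(n+2)$. Theorem 3.3 proves this under (A3).

## Appendix

### A.1. Proof of Lemma 2.2

(i) The uniform distribution on a regular $(t+1)$-gon is a $t$-design, and it fits in an arc of length $2\pi t/(t+1)$.

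Conversely, put $h=\pi/(t+1)$, and suppose that $\Omega=\{\phi:\rho\le|\phi|\le\pi\}$ with $\rho>h$ carries a $t$-design $\Pi$. The function
$$
q(\phi)=\frac{1+\cos(t+1)\phi}{\cos\phi-\cos h}
$$
is a trigonometric polynomial of degree $t$. Its zeros are the odd multiples of $h$, which form a regular $(t+1)$-gon. Hence $\int q\,d\Pi=\int q\,d\sigma=0$. Since $q\le0$ on $\Omega$, the measure $\Pi$ is carried by the $t-1$ zeros $\phi_i$ other than $\pm h$. Then $\prod_i\{1-\cos(\phi-\phi_i)\}$ has degree less than $t$, zero $\Pi$-integral and positive $\sigma$-integral, a contradiction.

(ii) Write the cap as $\{y\le z\}$, where $y=\langle\nu,\omega\rangle$ and $\omega\in\mathbb S$. A $2$-design on it satisfies $0\le\int(z-y)(1+y)\,d\Pi=z-1/p$. Conversely, a regular simplex with vertex $-\omega$ gives a $2$-design, and its other vertices have $y=1/p$. ∎

### A.2. Proof of Lemma 2.3

The left side of (2.3) is unchanged when $H$ is averaged over the orthogonal maps fixing $\nu$. This average is $H(\nu)P_k(y)$, where $y=\langle x,\nu\rangle$. Since $\langle\nabla y,\nu\rangle=1-y^2$, (2.3) follows.

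Let $F'=g$. The differential equation of $P_k$ gives $\lambda_k(g)=k(k+p-2)\int FP_k\,d\sigma_1$. Insert Rodrigues' formula
$$
(1-y^2)^{(p-3)/2}P_k(y)=\frac{(-1)^k}{2^k((p-1)/2)_k}\frac{d^k}{dy^k}(1-y^2)^{k+(p-3)/2}
$$
and integrate by parts $k$ times. The boundary terms vanish, and $\int(1-y^2)^kd\sigma_1=((p-1)/2)_k/(p/2)_k$. This gives (2.4). ∎

### A.3. Proof of Theorem 3.1

(i) Suppose that a ball-valued rule $\delta$ has nonnegative gain at every $(\nu,\kappa)$. Put $D=\delta-U$ and $Q=\mathsf E_0(R\,DU^T)$. By (A1),
$$
0\le G(\nu,\kappa)=\langle\mathsf E_0D,\nu\rangle+\alpha\kappa\,\nu^TQ\nu+o(\kappa),\qquad\nu\in\Omega.
$$
Letting $\kappa\to0$ gives $\langle\mathsf E_0D,\nu\rangle\ge0$ on $\Omega$. As $\Omega$ lies in no closed hemisphere, $\mathsf E_0D=0$. Dividing by $\kappa$ now gives $\nu^TQ\nu\ge0$ on $\Omega$. Integration against an isotropic measure yields
$$
0\le\operatorname{tr}Q=\mathsf E_0\{R(\langle\delta,U\rangle-1)\}.
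$$
Since $\|\delta\|\le1$ and $R>0$, we get $\delta=U$ almost surely under $\mathsf P_0$, and hence under every law of the model.

(ii) *The hemisphere case.* Suppose that $\langle\nu,\omega\rangle\ge0$ on $\Omega$ for some $\omega\in\mathbb S$. Put $U'=U-\langle U,\omega\rangle\omega$. Let $\delta=U'/\|U'\|$ on the event $\{\langle U,\omega\rangle<0\}$, and $\delta=U$ elsewhere. On that event,
$$
\langle\delta-U,\nu\rangle=|\langle U,\omega\rangle|\,\langle\nu,\omega\rangle+(\|U'\|^{-1}-1)\langle U',\nu\rangle .
$$
The first term is nonnegative, and it is positive if $\nu=\omega$. In the expectation of the second term, use (2.1) and average over $U'\mapsto-U'$. This replaces $\langle U',\nu\rangle \mathrm e^{\kappa R\langle U',\nu\rangle}$ by $\langle U',\nu\rangle\sinh(\kappa R\langle U',\nu\rangle)$. That expectation is therefore nonnegative, and it is positive if $\nu\ne\omega$. Thus $\delta$ dominates $U$.

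*The case without an isotropic measure.* Let $n\ge2$. A probability measure is isotropic iff it annihilates all harmonics of degree $2$. Lemma 2.1 therefore provides such a harmonic with $H\ge1$ on $\Omega$. We use (2.5) with $\delta_0=U$ and
$$
w=(n-R)\nabla H(U),
$$
and show that a single $\varepsilon$ works for all $\kappa>0$. Constants below depend only on $n$, $p$ and $H$.

Given $R$, the direction $U$ is Langevin with concentration $s=\kappa R$. Let $\mathsf E_s$ refer to a variable $Y$ with law proportional to $\mathrm e^{sy}d\sigma_1(y)$. By (2.3),
$$
\mathsf E\{\langle w,\nu\rangle\mid R\}=(n-R)\beta(s)H(\nu),\qquad\beta(s)=\tfrac{2p}{p-1}\mathsf E_s\{Y(1-Y^2)\}.
$$
By (2.4), $\beta$ is positive and $\beta(s)/s$ has a positive limit at $0$. Laplace's method gives
$$
\mathsf E_s(1-Y)^k\sim((p-1)/2)_k\,s^{-k}\qquad(s\to\infty),\tag{A.1}
$$
so $\beta(s)\sim2p/s$. Consequently $\beta(s)\ge c\min(s,1/s)$. Since $R\le n$,
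$$
\beta(\kappa R)\ge cR\min(\kappa,1/\kappa).\tag{A.2}
$$

Next, $0\le n-R\le\sum_i(1-\langle X_i,\nu\rangle)$. Hence (A.1) gives
$$
\mathsf E(n-R)^2\le C\min(1,\kappa^{-2}).\tag{A.3}
$$
From $2R(n-R)=(n^2-R^2)-(n-R)^2$, we obtain
$$
2\,\mathsf E\{R(n-R)\}=n(n-1)\{1-(\mathsf E_\kappa Y)^2\}-\mathsf E(n-R)^2 .
$$
By (A.1) and (A.3), the right side is at least $c/\kappa$ for large $\kappa$. The left side is continuous and positive for $\kappa\in[0,\infty)$, because $n\ge2$. Thus $\mathsf E\{R(n-R)\}\ge c\min(1,1/\kappa)$. With (A.2), this gives
$$
\mathsf E\langle w,\nu\rangle\ge c\min(\kappa,\kappa^{-2}).
$$

For fixed $R$, the remainder $\Psi(U,\varepsilon w)$ is odd in $U$ and has norm at most $C\varepsilon^2(n-R)^2$. Any bounded odd function $f$ on $\mathbb S$ satisfies
$$
\Big|\int f\,\mathrm e^{s\langle u,\nu\rangle}d\sigma\Big|=\Big|\int f\sinh(s\langle u,\nu\rangle)\,d\sigma\Big|\le\sup|f|\,\tanh(s)\int \mathrm e^{s\langle u,\nu\rangle}d\sigma .
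$$
Together with (A.3), this shows that
$$
|\mathsf E\langle\Psi(U,\varepsilon w),\nu\rangle|\le C\varepsilon^2\min(1,n\kappa)\,\mathsf E(n-R)^2\le C\varepsilon^2\min(\kappa,\kappa^{-2}).
$$
Hence $G(\nu,\kappa)\ge(c\varepsilon-C\varepsilon^2)\min(\kappa,\kappa^{-2})$. For a small fixed $\varepsilon$, this is positive for all $\nu\in\Omega$ and $\kappa>0$. ∎

### A.4. Proof of Theorem 3.2

By Lemma 2.1, there are harmonics $H_1,H_2$ of degrees $1,2$ with $H_1+H_2\ge1$ on $\Omega$. Since $\lambda_1(g)>0$ and $\lambda_2(g)\ne0$, the statistic
$$
w=\frac{\nabla H_1(\delta_0)}{\lambda_1(g)}+\frac{\nabla H_2(\delta_0)}{\lambda_2(g)}
$$
is bounded and orthogonal to $\delta_0$. By (2.3), $\mathsf E_\nu\langle w,\nu\rangle=H_1(\nu)+H_2(\nu)\ge1$ on $\Omega$. Lemma 2.4 proves (i). Part (ii) is the case $n=m=1$ of Theorem 3.3, in which $\delta_{\rm P}=X_1$. ∎

### A.5. Proof of Theorem 3.3

Under (A3), $g$ is continuous and strictly increasing. Therefore all risk functions and all $M_\Pi$ are continuous. Moreover,
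$$
M_\sigma(x,\dots,x)=\Big(\int y\,g(y)^n\,d\sigma_1\Big)x\tag{A.4}
$$
is a positive multiple of $x$. For every prior and every rule $\delta$, we have $\int G\,d\Pi=\mathsf E_0\langle\delta-\delta_{\rm P},M_\Pi\rangle$.

*(c) implies (a).* First let $m<\infty$, and let $\Pi$ be an $(nm+1)$-design on $\Omega$. The integrand defining $M_\Pi$ has degree at most $nm+1$ in $\nu$, so $M_\Pi=M_\sigma$. This function is real analytic on the connected manifold $\mathbb S\times\dots\times\mathbb S$. By (A.4), it is nonzero almost everywhere. Hence $\int G\,d\Pi<0$ unless $\delta=\delta_{\rm P}$ almost everywhere, which proves admissibility.

If $m=\infty$, then $\Omega=\mathbb S$. Since $\int G\,d\sigma\le0$ and $G$ is continuous, $G\ge0$ forces $G\equiv0$.

*(a) implies (b).* An admissible estimator with constant risk is minimax.

*(b) implies (c).* Let $V\subset C(\Omega)$ consist of the functions $\nu\mapsto\mathsf E_\nu\langle w,\nu\rangle$, where $w$ ranges over the bounded statistics orthogonal to $\delta_{\rm P}$. By Lemma 2.4 and minimaxity, $V$ contains no strictly positive function. Lemma 2.1 gives a prior $\Pi$ on $\Omega$ with $\mathsf E_0\langle w,M_\Pi\rangle=0$ for all such $w$.

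Taking for $w$ the component of $M_\Pi$ orthogonal to $\delta_{\rm P}$, we see that this component vanishes almost everywhere. By continuity, it vanishes throughout the open set $\{M_\sigma\ne0\}$. By (A.4), it follows that
$$
\int\nu\,g(\langle x,\nu\rangle)^n\,d\Pi(\nu)\quad\text{is parallel to }x\text{ for every }x\in\mathbb S .
$$
Take the inner product with $\nabla H(x)$, where $H$ is a harmonic of degree $k\ge1$, and integrate over $x$. By (2.3),
$$
\lambda_k(g^n)\int H\,d\Pi=0 .
$$
Now $g^n$ is a uniformly convergent series in powers of $1+y$, with nonnegative coefficients and degree $nm$. Applying (2.4) term by term gives $\lambda_k(g^n)>0$ for every integer $k$ with $1\le k\le nm+1$. Thus $\Pi$ annihilates the harmonics of all these degrees, which is (c). ∎

### A.6. Proof of Proposition 4.1

Put $s=\kappa R$, and here let $M_\Pi=\int\nu\,\mathrm e^{s\langle U,\nu\rangle}d\Pi(\nu)$. By (2.1),
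$$
\int G\,d\Pi=Z^{-1}\mathsf E_0\langle\delta-U,M_\Pi\rangle\le\mathsf E_0\{\|M_\Pi\|-\langle U,M_\Pi\rangle\}.
$$
We have $M_\sigma=\mu U$, where $\mu=\int y\sinh(sy)\,d\sigma_1\ge s/p$. Let $D=M_\Pi-M_\sigma$. Then
$$
\|M_\Pi\|\le\frac{\|M_\Pi\|^2+\mu^2}{2\mu}=\langle U,M_\Pi\rangle+\frac{\|D\|^2}{2\mu}.
$$

To bound $D$, use the Chebyshev expansion $\mathrm e^{sy}=I_0(s)+2\sum_{k\ge1}I_k(s)T_k(y)$, where $I_k(s)=\sum_{i\ge0}(s/2)^{k+2i}/\{i!\,(k+i)!\}$. Since $\Pi$ is a $t$-design, the terms with $k\le t-1$ contribute nothing to $D$. The series for $I_k$ shows that $I_{t+k}(s)\le(s/2)^tI_k(s)/t!$. Therefore
$$
\|D\|\le4\sum_{k\ge t}I_k(s)\le4\mathrm e^s\frac{(s/2)^t}{t!}.
$$
It follows that $\|D\|^2/(2\mu)\le4p\,\mathrm e^{2s}(s/2)^{2t-1}/(t!)^2\le\mathcal E_t$, because $s\le n\kappa$. ∎

### A.7. Proof of Proposition 4.2

Decompose $q=\sum_{k=1}^dH_k$ into harmonics. Since $\int H_k^2d\sigma\le1$, (2.2) gives $\|\nabla H_k\|\le Cd^{C}$.

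Let $A=\{R\ge n(1-\frac1{2d})\}$. For fixed $\omega\in\mathbb S$, this event occurs whenever $\langle X_i,\omega\rangle\ge1-\frac1{2d}$ for all $i$. Hence $\mathsf P_0(A)\ge cd^{-C}$. Write $\ell_k(s)$ for the value of $\lambda_k$ at the function $y\mapsto \mathrm e^{sy}$, and put
$$
w=\mathbf 1_A\sum_{k=1}^d\frac{\nabla H_k(U)}{\ell_k(\kappa R)} .\tag{A.5}
$$
By (2.1), (2.3) and the $\mathsf P_0$-independence of $R$ and $U$,
$$
\mathsf E_\nu\langle w,\nu\rangle=Z^{-1}\mathsf P_0(A)\,q(\nu)\ge c\,\gamma\,d^{-C}\mathrm e^{-n\kappa},\qquad\nu\in\Omega.\tag{A.6}
$$

Formula (2.4) and Jensen's inequality give $\ell_k(s)\ge s^{k-1}/\{2^k(p/2)_k\}$. Also $(p/2)_k\le k!\,(k+1)^{p-1}$, and $(1-\frac1{2d})^{k-1}\ge\frac12$ for $k\le d$. So on $A$,
$$
\ell_k(\kappa R)\ge cd^{-C}\frac{(n\kappa/2)^{k-1}}{k!},\qquad1\le k\le d.\tag{A.7}
$$
Thus $\|w\|\le Cd^C/\Lambda_d$, and Lemma 2.4 completes the proof. ∎

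### A.8. Proof of Theorem 4.1

Write $\Omega=\{y\le z\}$, where $y=\langle\nu,\omega\rangle$ and $z=\cos\rho$. Let $\xi_l=\cos\theta_l$ be the largest zero of $P_l$, and let $\|\cdot\|_2$ be the norm of $L^2(\sigma_1)$. We use three classical facts.

- **(F1)** By Gaussian quadrature, $\xi_l$ is the maximum of $\int yr^2d\sigma_1$ over polynomials $r$ with $\deg r<l$ and $\|r\|_2=1$. By symmetry, the minimum is $-\xi_l$.
- **(F2)** $\theta_l=j_p/l+O(l^{-2})$. For $p=2$, $\theta_l=\pi/(2l)$ exactly. For $p\ge3$, see [7] and [14, §18.16].
- **(F3)** (Lukács; [16, Theorem 1.21.1].) A polynomial of degree $2l-1$ which is nonnegative on $[-1,z]$ equals $(z-y)r_1^2+(1+y)r_2^2$ for some polynomials with $\deg r_i<l$.

In addition, (2.2) applied to $r(\langle\cdot,\omega\rangle)$ gives
$$
\sup_{[-1,1]}r^2\le Cl^{p-1}\|r\|_2^2,\qquad\deg r<l.\tag{A.8}
$$
Let $l_\pm=\lfloor j_p/\rho\rfloor\pm L$, where $L$ is a sufficiently large fixed integer. By (F2), for small $\rho$ we have $\theta_{l_+}\le\rho-\rho^2$ and $\theta_{l_-}\ge\rho+\rho^2$. Hence
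$$
\xi_{l_+}-z\ge cN^{-3},\qquad z-\xi_{l_-}\ge cN^{-3},\qquad2l_\pm-1=N+O(1).\tag{A.9}
$$
For integers $k=N+O(1)$, Stirling's formula gives
$$
\frac{(n\kappa/2)^k}{k!}=N^{O(1)}\Big(\frac{\mathrm e\,n\kappa}{2N}\Big)^N.\tag{A.10}
$$

*Lower bound for $\Delta_-$.* Take $l=l_+$, and let $r$ attain the maximum in (F1). The polynomial
$$
q=(z-y)r(y)^2+\xi_l-z
$$
has mean zero and degree at most $d=2l-1$. It satisfies $q\ge\xi_l-z\ge cN^{-3}$ on $\Omega$, and $|q|\le CN^{p-1}$ on $\mathbb S$ by (A.8). After rescaling, Proposition 4.2 applies with $\gamma\ge cN^{-p-2}$. For large $d$, the minimum defining $\Lambda_d$ is attained at $k=d$. By (A.10),
$$
\Delta_-\ge N^{-C}\{\mathrm e\,n\kappa/(2N)\}^{2N}.
$$

*Upper bound for $\Delta_+$.* Take $l=l_-$ and $t=2l-1$. We first show that every polynomial $q$ of degree at most $t$ which is nonnegative on $\Omega$ satisfies
$$
\sup_\Omega q\le N^C\int q\,d\sigma.\tag{A.11}
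$$
Let $\bar q(y)$ be the average of $q$ over the parallel $\{\langle\cdot,\omega\rangle=y\}$. It is a polynomial of degree at most $t$, nonnegative on $[-1,z]$. Adding $\eta(1+y)^t$ to $q$ and letting $\eta\downarrow0$, we may assume that $\bar q$ has degree exactly $t$. By (F3) and (F1),
$$
\int q\,d\sigma=\int\bar q\,d\sigma_1\ge(z-\xi_l)\|r_1\|_2^2+(1-\xi_l)\|r_2\|_2^2\ge(z-\xi_l)\big(\|r_1\|_2^2+\|r_2\|_2^2\big).
$$
Then (A.8) and (A.9) give $\bar q\le CN^{p+2}\int q\,d\sigma$ on $[-1,z]$.

On a parallel contained in $\Omega$, the polynomial $q$ is nonnegative, so the average of $q^2$ there is at most $\bar q\max q$. The first inequality of (2.2), applied on that parallel, therefore gives $\max q\le CN^{p-2}\bar q$. This bound is trivial when the parallel has at most two points. Thus (A.11) holds.

Fix $\nu\in\Omega$, and let $C$ be the constant in (A.11). On polynomials of degree at most $t$, the functional
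$$
q\mapsto\int q\,d\sigma-N^{-C}q(\nu)
$$
is nonnegative whenever $q\ge0$ on $\Omega$. Its domain contains the constants. By the Hahn–Banach and Riesz theorems, it is integration against a nonnegative measure on $\Omega$. Adding the mass $N^{-C}$ at $\nu$ produces a $t$-design $\Pi_\nu$ on $\Omega$ with $\Pi_\nu(\{\nu\})\ge N^{-C}$.

If an estimator has $G\ge0$ on $\Omega$, then Proposition 4.1 gives
$$
G(\nu)\le N^C\int G\,d\Pi_\nu\le N^C\mathcal E_t .
$$
By (A.10), $\Delta_+\le N^{O(1)}\{\mathrm e\,n\kappa/(2N)\}^{2N}$. Since $\Delta_-\le\Delta_+$, the theorem follows. ∎

### A.9. Proof of Theorem 4.2

Let $\kappa\le1$. Constants may now depend on $\Omega$, but not on $\kappa$.

*Upper bounds.* Proposition 4.1 gives $\Delta_-\le\mathcal E_t\le C\kappa^{2t-1}$.

Suppose that a $t$-design has its support in the interior of $\Omega$. Convolve it with a continuous rotationally symmetric probability kernel of small support. Convolution multiplies the harmonic moments of each degree by a scalar. We therefore obtain a $t$-design $\Pi$ on $\Omega$ with $\Pi\ge c\sigma$ on some nonempty open set $O\subset\Omega$.

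For $\nu\in\Omega$, let $h_\nu$ be the polynomial of degree at most $t$ such that $\int_Oh_\nu q\,d\sigma=q(\nu)$ for all $q$ of degree at most $t$. These functions are bounded uniformly in $\nu$. For a small fixed $\eta>0$, subtract $\eta h_\nu\mathbf 1_O\sigma$ from $\Pi$ and add the mass $\eta$ at $\nu$. The result is a $t$-design on $\Omega$ with an atom of mass $\eta$ at $\nu$. As in Section A.8, $\Delta_+\le\mathcal E_t/\eta$.

*Lower bound.* Put $d=t+1$. Since $\Omega$ carries no $d$-design, Lemma 2.1 provides a polynomial $q$ as in Proposition 4.2. Let $w$ be given by (A.5), and let $w'$ be its term with $k=d$. By (A.6) and (A.7),
$$
\mathsf E_\nu\langle w,\nu\rangle\ge c\ \text{ on }\Omega,\qquad\|w\|+\|w'\|\le C\kappa^{-t},\qquad\|w-w'\|\le C\kappa^{1-t}.
$$
Use (2.5) with $\varepsilon=\eta\kappa^{2t-1}$, where $0<\eta\le1$. On bounded sets, the derivative of $\Psi(u,v)$ in $v$ is $O(\|v\|)$. Hence
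$$
\|\Psi(U,\varepsilon w)-\Psi(U,\varepsilon w')\|\le C\eta^2\kappa^{2t-1},\qquad\|\Psi(U,\varepsilon w')\|\le C\eta^2\kappa^{2t-2}.
$$
The density (2.1) is $1+O(\kappa)$ uniformly, so
$$
\mathsf E_\nu\Psi(U,\varepsilon w)=\mathsf E_0\Psi(U,\varepsilon w')+O(\eta^2\kappa^{2t-1}).
$$

Write $\Psi(U,\varepsilon w')=fU+f\varepsilon w'$, where $f=(1+\|\varepsilon w'\|^2)^{-1/2}-1$. For fixed $R$, the map $U\mapsto-U$ multiplies $w'$ by $(-1)^t$ and leaves $f$ unchanged. Thus $\mathsf E_0(fU)=0$. If $t=1$, the term $f\varepsilon w'$ is also odd and has mean zero. If $t\ge2$, its norm is at most $C\eta^3\kappa^{3t-3}\le C\eta^2\kappa^{2t-1}$.

In both cases, $G(\nu)\ge(c\eta-C\eta^2)\kappa^{2t-1}$ on $\Omega$. A small fixed $\eta$ gives $\Delta_+\ge\Delta_-\ge c\kappa^{2t-1}$. ∎
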